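# Free Convolution and the Limit of a Sequence-Form Interior-Point Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point paths are a standard tool for computing equilibria of extensive-form games, but little is known about where they end. This paper considers the second sequence-form path of Hou, which places a logarithmic barrier on the behavioral strategies of a finite game with perfect recall. We attach a probability measure to every sequence, using mixtures over actions and Voiculescu's free convolution over parallel information sets. We call the right endpoint of its support the *free value*. In one-player games with generic payoffs, we prove that the path converges to the plan that always takes the action of largest free value. This plan is suboptimal for an open set of payoffs, contrary to the convergence claim made for the method. With $n$ players, every limit point is a *free equilibrium*, in which unused actions are assessed by their free values. For nonnegative payoffs, we derive a sharp guarantee on the payoff at the limit. Free values are given by convex programs of linear size, although the unperturbed path can reverse direction exponentially often. The selection theorem also covers the uniform logarithmic barrier of policy optimization on trees.

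**Keywords:** Extensive-Form Game, Sequence Form, Path-Following Method, Logarithmic Barrier, Free Convolution

## 1 Introduction

Extensive-form games describe decisions taken in succession under partial information, and the sequence form [2] represents their strategies with linearly many variables. A path-following method solves such a game by deforming an artificial problem, whose solution is known, into the game itself. The method thereby selects a strategy profile, usually by a rule that nobody can state. This paper determines that rule for one interior-point method in one-player games, and characterizes the candidates for its limit in $n$-player games.

Hou [1] recently proposed two sequence-form interior-point paths. The first has a concave barrier on terminal sequences and is not studied here. The second uses the logarithms of behavioral probabilities. In its equations, the multiplier of a sequence $\varpi$ carries the factor $1-|M(\varpi)|$, where $M(\varpi)$ is the set of information sets that immediately follow $\varpi$. Section 4.2 of [1] states that the associated problem is strictly convex and that the path converges to a Nash equilibrium. Both statements can fail when this factor is negative, and we ask what the path converges to instead. The answer comes from the fact that the same factor occurs in the formula for the free convolution of $|M(\varpi)|$ probability measures.

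Path-following methods for games go back to Lemke and Howson [3], and differentiable versions were developed by Herings and Peeters [4]. Goldberg, Papadimitriou and Savani [5] showed that the endpoints of several such methods are PSPACE-complete to compute in general games. For a single decision maker, entropy regularization is known to select an optimal policy (see Müller and Cayci [6]). For the logarithmic barrier, Agarwal et al. [7] proved that approximate stationary points are nearly optimal. Their bound requires the initial distribution to cover the states visited by an optimal policy, which fails when play starts at the root of a tree. The one-stage barrier problem is solved explicitly in Grill et al. [8]. We know of no earlier description of the limit in the multistage case.

Free convolution and its linearizing $R$-transform are due to Voiculescu [9]. The $R$-transform arises from a one-stage logarithmic variational problem in the work of Guionnet and Maïda [10], whose truncated inverse of the Cauchy transform we use. Variational formulas for spectral edges originate with Lehner [11] and are related to semidefinite programming by Kunisky [12]. Belius, Concetti and Genovese [13] characterize the edge of a single free convolution. Our formula for the free value belongs to this family. The main new point is that the edge decides where the barrier path ends, however often the path turns on the way.

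Section 2 introduces the path and gives a counterexample that can be checked by hand. Section 3 defines the free value and identifies it with the value of a convex program. Section 4 proves the one-player selection theorem (Theorem 4) and the results for $n$ players. Section 5 examines the payoff at the limit and the number of turning points, and Section 6 concludes.

## 2 Preliminaries

Let $\Gamma$ be a finite $n$-player extensive-form game with perfect recall whose chance moves have positive probabilities. Table 1 lists the notation. The player index $i$ is suppressed whenever possible.

**Table 1.** Notation for the Sequence Form

| Symbol | Explanation |
|---|---|
| $\varpi$, $\varpi_I$ | A sequence; the sequence leading to information set $I$ |
| $Ia$ | The extension of $\varpi_I$ by an action $a\in A(I)$ |
| $M(\varpi)$ | The information sets $J$ with $\varpi_J=\varpi$; $\varpi$ is terminal if there are none |
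| $\varpi'\succeq\varpi$, $J\succeq\varpi$ | $\varpi'$, respectively $\varpi_J$, equals or extends $\varpi$ |
| $\gamma$, $\beta$ | A realization plan and its behavioral strategy, $\beta(a\mid I)=\gamma(Ia)/\gamma(\varpi_I)$ |
| $g(\varpi,\gamma^{-i})$ | The coefficient of $\gamma(\varpi)$ in the expected payoff of player $i$ |
| $\gamma^0$, $\beta^0$ | The strictly positive starting profile |

Choose weights $w_I>0$ and put $w(Ia)=w_I\beta^0(a\mid I)$. For $t\in(0,1]$, each player has the objective

$$
(1-t)\sum_{\varpi}\gamma(\varpi)g(\varpi,\gamma^{-i})+t\sum_I\sum_{a\in A(I)}w(Ia)\ln\beta(a\mid I).\tag{1}
$$

For a nonempty sequence $\varpi$ and $J\in M(\varpi)$, let $\rho_J=w_J/w(\varpi)$, and let $m(\varpi)=\sum_{J\in M(\varpi)}\rho_J$. **We assume throughout that all $\rho_J\ge1$.** This covers two cases of interest.

- *Hou's weights* are $w_I=\gamma^0(\varpi_I)$. They give $\rho_J=1$ and $m(\varpi)=|M(\varpi)|$.
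- *Uniform weights* are $w_I=1$ with uniform $\beta^0$. They give $\rho_J=|A(I)|$ for $J\in M(Ia)$. When all action sets have the same size, this is the barrier of [7].

As in [1], we allow a perturbation vector $\alpha$ and write

$$
q(\varpi)=(1-t)\big(g(\varpi,\gamma^{-i})-t\alpha(\varpi)\big).\tag{2}
$$

The perturbed stationarity conditions of (1), for all players and all $I$ and $a$, are

$$
\begin{aligned}
&q(Ia)+(1-m(Ia))\lambda(Ia)+\sum_{J\in M(Ia)}\nu_J=\nu_I,\\
&\sum_{a\in A(I)}\gamma(Ia)=\gamma(\varpi_I),\qquad \gamma(Ia)\lambda(Ia)=t\,w(Ia),\qquad\gamma(Ia)>0,
\end{aligned}\tag{3}
$$

with $\gamma(\emptyset)=1$. For Hou's weights, this is System (15) of [1] written in the variables of its System (14).

Given a payoff vector $q$ and a behavioral strategy $\beta$, define continuation payoffs by

$$
v(\varpi)=q(\varpi)+\sum_{J\in M(\varpi)}v_J,\qquad v_I=\sum_a\beta(a\mid I)v(Ia).
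$$

**Lemma 1.** *A positive profile $\gamma$ solves System (3) at $t$, for some multipliers, if and only if $v(Ia)+tw(Ia)/\gamma(Ia)$ is independent of $a$ at every $I$. In that case*

$$
\nu_I=v(Ia)+\lambda(Ia)=v_I+\frac{t\,w_I}{\gamma(\varpi_I)}.\tag{4}
$$

*The only solution at $t=1$ has $\gamma=\gamma^0$. The connected component $\mathcal P$ of the solution set that contains it has points with arbitrarily small $t$.*

*Proof.* We use backward induction. If (4) holds at every $J\in M(Ia)$, then $\nu_J=v_J+\rho_J\lambda(Ia)$, and the first equation of (3) becomes $v(Ia)+\lambda(Ia)=\nu_I$. Averaging with the weights $\beta(a\mid I)$ gives (4) at $I$. The same computation proves the converse. At $t=1$ we have $v=0$, which forces $\beta=\beta^0$.

For $t\in[\epsilon,1]$, map a behavioral profile $\beta$ to the profile that, at each $I$, maximizes

$$
\gamma(\varpi_I)\sum_a\beta'(a)v(Ia)+t\sum_aw(Ia)\ln\beta'(a)
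$$

over probability vectors $\beta'$. The maximizer is unique, positive and continuous in $(\beta,t)$. By the first assertion, the fixed points are the solutions of (3). Browder's theorem [14] states that the fixed points of a continuous family of self-maps of a compact convex subset of Euclidean space, indexed by a compact interval, contain a connected set meeting both ends. Hence $\mathcal P$ reaches $t=\epsilon$. ∎

A *limit point* of $\mathcal P$ is a limit of profiles $\gamma$ on $\mathcal P$ with $t\to0$. We say that $\mathcal P$ *converges* to $\gamma^*$ if $\gamma^*$ is its only limit point. Any path traced from the starting point lies in $\mathcal P$, so no smoothness assumption is needed.

**Example 1.** A single player chooses *Out*, with payoff $u$, or *In*. After *In*, she observes one of five equally likely signals and then chooses between the payoffs $10$ and $-10$. Take Hou's weights, uniform $\beta^0$ and $\alpha=0$.

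Put $\theta=(1-t)/t$ and divide all multipliers by $1-t$. The five final information sets have a common multiplier $y>2$, because $\lambda(\mathit{In})$ determines it. System (3) gives

$$
\lambda(\mathit{In})=\frac{y^2-4}{y},\qquad \lambda(\mathit{Out})=y+\frac{16}{y}-u>0,
$$

and reduces to the single equation

$$
2\theta=\frac{y}{y^2-4}+\frac{1}{8-u+(y-4)^2/y}.\tag{5}
$$

The starting point corresponds to $y=\infty$. Let $u=9$. As $y$ decreases to $(9+\sqrt{17})/2$, the parameter $t$ decreases from $1$ to $0$, and

$$
\gamma(\mathit{In})=\frac{y}{2\theta(y^2-4)}\longrightarrow0.
$$

The path ends at *Out*, with payoff $9$, although *In* yields $10$. The remaining solutions form a second branch that never meets $t=1$, so the objective (1) is not strictly concave.

The threshold for $u$ in this example is $\min_y(y+16/y)=8$. This is the spectral edge of a sum of five free random variables with equally likely values $\pm2$.

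## 3 Free Value and the Associated Convex Program

### 3.1 Free Value

For a compactly supported probability measure $\mu$ on $\mathbb R$, let

$$
e(\mu)=\max\operatorname{supp}\mu,\qquad G_\mu(\xi)=\int\frac{d\mu(y)}{\xi-y},\qquad F_\mu=\frac1{G_\mu}.
$$

The $R$-transform is $R_\mu(\theta)=G_\mu^{-1}(\theta)-1/\theta$, defined near $\theta=0$. It determines $\mu$, and the free convolution $\boxplus$ is characterized by $R_{\mu\boxplus\mu'}=R_\mu+R_{\mu'}$. We use the following known result. Appendix A explains how this form follows from the usual statements.

**Theorem 1** (Subordination [9, 15–18]). *Let $\mu_1,\dots,\mu_k$ be compactly supported probability measures, let $\rho_j\ge1$, and put $m=\sum_j\rho_j$. There is a unique compactly supported probability measure $\mu$ with $R_\mu(\theta)=\sum_jR_{\mu_j}(\theta/\rho_j)$. Moreover, there are analytic functions $\omega_j$ on the upper half-plane with $\operatorname{Im}\omega_j(\xi)\ge\operatorname{Im}\xi$ and*

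$$
F_{\mu_j}(\omega_j(\xi))=\rho_jF_\mu(\xi),\qquad\sum_j\omega_j(\xi)=\xi+(m-1)F_\mu(\xi).
$$

**Definition 1.** Given a payoff vector $q$, define measures for all information sets and nonempty sequences by the backward recursion

$$
\mu_I=\sum_a\beta^0(a\mid I)\,\mu_{Ia},\qquad R_{\mu_\varpi}(\theta)=q(\varpi)+\sum_{J\in M(\varpi)}R_{\mu_J}(\theta/\rho_J).
$$

The *free values* are $E(\varpi;q)=e(\mu_\varpi)$ and $E(I;q)=e(\mu_I)=\max_aE(Ia;q)$.

For Hou's weights, the recursion reads

$$
\mu_\varpi=\delta_{q(\varpi)}\boxplus\mu_{J_1}\boxplus\cdots\boxplus\mu_{J_k},\qquad M(\varpi)=\{J_1,\dots,J_k\}.
$$

With ordinary convolution in place of $\boxplus$, the right endpoint would be the backward induction value

$$
V(\varpi)=q(\varpi)+\sum_{J\in M(\varpi)}\max_aV(Ja).
$$

The two convolutions agree here when $k\le1$. This is the case for every nonempty sequence in the three worked games of [1], so those games cannot show the difference.

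On $(e(\mu),\infty)$, the Cauchy–Schwarz inequality gives $F_\mu'\ge1$ and $F_\mu''\le0$. Let $\tau_\mu\ge0$ be the limit of $F_\mu$ at $e(\mu)$ from the right. Define $\Psi_\mu(\tau)=F_\mu^{-1}(\tau)$ for $\tau>\tau_\mu$, and $\Psi_\mu(\tau)=e(\mu)$ for $0\le\tau\le\tau_\mu$. Then $\Psi_\mu$ is convex, nondecreasing and $1$-Lipschitz. For $\tau>0$,

$$
x\ge\Psi_\mu(\tau)\iff x\ge e(\mu)\ \text{ and }\ G_\mu(x)\le1/\tau,\tag{6}
$$

where $G_\mu(e(\mu))$ may be infinite. The next lemma is proved in Appendix A.

**Lemma 2.** *In the setting of Theorem 1, the following hold.*

*(a) For each $x>e(\mu)$ there are $x_j>e(\mu_j)$ with $F_{\mu_j}(x_j)=\rho_jF_\mu(x)$ and $\sum_jx_j=x+(m-1)F_\mu(x)$.*

*(b) For every $\tau>0$,*

$$
\Psi_\mu(\tau)\le\phi(\tau):=\tau+\sum_j\big(\Psi_{\mu_j}(\rho_j\tau)-\rho_j\tau\big).
$$

Letting $\tau\to0$ in (b) gives $e(\mu)\le\sum_je(\mu_j)$. By induction, $E\le V$.

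### 3.2 A Convex Program

Fix $q$ and a nonempty sequence $\varpi$. Take variables $\lambda(\varpi')>0$ for $\varpi'\succeq\varpi$ and $\nu_J\in\mathbb R$ for $J\succeq\varpi$, and write

$$
z(\varpi')=q(\varpi')+(1-m(\varpi'))\lambda(\varpi')+\sum_{J\in M(\varpi')}\nu_J,\qquad H_J=\Big(\sum_a\frac{\beta^0(a\mid J)}{\lambda(Ja)}\Big)^{-1}.
$$

The harmonic mean $H_J$ is concave and increasing in $\lambda$. Hence the following problem is convex, and its size is linear in the number of sequences:

$$
\begin{aligned}
\inf\quad&z(\varpi)\\
\text{s.t.}\quad&z(Ja)\le\nu_J,\qquad\rho_J\lambda(\varpi_J)\le H_J,\qquad J\succeq\varpi,\ a\in A(J).
\end{aligned}\tag{7}
$$

A feasible point is *tight* if all constraints hold with equality. Under the substitution $\gamma=tw/\lambda$, the equation $\rho_J\lambda(\varpi_J)=H_J$ is the flow equation at $J$. Every solution of System (3) therefore restricts to a tight point of Problem (7) for $\varpi=Ia$, with $z(Ia)=\nu_I$.

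**Theorem 2.** *The value of Problem (7) is $E(\varpi;q)$. Every $x>E(\varpi;q)$ equals $z(\varpi)$ at some tight point. Moreover, $E(\varpi;\cdot)$ is positively homogeneous and $1$-Lipschitz in the $\ell_1$ norm.*

*Proof.* **(Lower bound):** We show by backward induction that every feasible point satisfies $z(\varpi')\ge\Psi_{\mu_{\varpi'}}(\lambda(\varpi'))$. For a terminal sequence, both sides equal $q(\varpi')+\lambda(\varpi')$.

Otherwise, let $J\in M(\varpi')$. The induction hypothesis and (6) give $\nu_J\ge e(\mu_{Ja})$ and $G_{\mu_{Ja}}(\nu_J)\le1/\lambda(Ja)$ for all $a$. Averaging yields

$$
G_{\mu_J}(\nu_J)\le\frac1{H_J}\le\frac1{\rho_J\lambda(\varpi')},
$$

so $\nu_J\ge\Psi_{\mu_J}(\rho_J\lambda(\varpi'))$ by (6). Lemma 2(b), translated by $q(\varpi')$, completes the induction. In particular, $z(\varpi)\ge E(\varpi;q)$.

**(Tight points):** Given $x>E(\varpi;q)$, set $\lambda(\varpi)=F_{\mu_\varpi}(x)$. If $\varpi$ is terminal, then $z(\varpi)=x$. Otherwise, Lemma 2(a) provides numbers $\nu_J>E(J;q)$, for $J\in M(\varpi)$, with $z(\varpi)=x$ and $F_{\mu_J}(\nu_J)=\rho_J\lambda(\varpi)$. Repeat the construction at each $Ja$ with $\nu_J$ in place of $x$. Then $z(Ja)=\nu_J$ and $H_J=F_{\mu_J}(\nu_J)$, so the resulting point is tight.

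**(Dependence on $q$):** Homogeneity follows by scaling $(\lambda,\nu)$. If $q$ is replaced by $q'$, a feasible point remains feasible once each $\nu_J$ is increased by $\sum_a\sum_{\varpi'\succeq Ja}|q'(\varpi')-q(\varpi')|$. The objective then increases by at most $\|q'-q\|_1$. ∎

In particular, every solution of System (3) satisfies

$$
\nu_I\ge E(I;q)\quad\text{at every information set } I.\tag{8}
$$

## 4 Limits of the Interior-Point Path

By (8), the multiplier $\nu_I$ never falls below the largest free value available at $I$. We show that this keeps the subproblem after any action of smaller free value from folding, so that the probability of that action is of order $t$ along the entire path.

### 4.1 Selection by the Free Value

At a solution of System (3), put

$$
h(Ja)=\frac{\partial H_J}{\partial\lambda(Ja)}=\frac{\beta(a\mid J)^2}{\beta^0(a\mid J)}.
$$

The Cauchy–Schwarz inequality gives $\sum_ah(Ja)\ge1$. Consider the backward recursion

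$$
d(\varpi)=1-\sum_{J\in M(\varpi)}\rho_J(1-d_J),\qquad\frac1{d_J}=\sum_a\frac{h(Ja)}{d(Ja)}.\tag{9}
$$

**Definition 2.** A solution is *stable at* $\varpi$ if recursion (9) produces $d(\varpi')>0$ for every $\varpi'\succeq\varpi$.

When this holds, induction shows that all the numbers involved lie in $(0,1]$. At the starting point $h=\beta^0$ and $d=1$, so this point is stable at every nonempty sequence.

**Lemma 3.** *(a) A solution that is stable at $Ia$ satisfies*

$$
\nu_I-E(Ia;q)\le d(Ia)\lambda(Ia)\le\lambda(Ia).
$$

*(b) Stability at $Ia$ is an open condition on solutions. A solution with $\nu_I>E(Ia;q)$ that is a limit of solutions stable at $Ia$ is itself stable at $Ia$.*

*Proof.* (a) Fix the vector $q$ of the given solution and take any feasible point of Problem (7) for $Ia$. Let $\Delta$ denote the value at that point minus the value at the given solution. We claim that

$$
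\Delta z(\varpi)\ge d(\varpi)\,\Delta\lambda(\varpi)\qquad\text{for all }\varpi\succeq Ia.
$$

This is an equality for terminal sequences. Suppose it holds for all $Jb$ with $J\in M(\varpi)$. Since the given solution is tight, $\Delta\nu_J\ge\Delta z(Jb)\ge d(Jb)\Delta\lambda(Jb)$. Concavity of $H_J$ then gives

$$
\rho_J\Delta\lambda(\varpi)\le\Delta H_J\le\sum_bh(Jb)\Delta\lambda(Jb)\le\frac{\Delta\nu_J}{d_J}.
$$

Consequently,

$$
\Delta z(\varpi)=(1-m(\varpi))\Delta\lambda(\varpi)+\sum_J\Delta\nu_J\ge d(\varpi)\Delta\lambda(\varpi),
$$

which proves the claim. Since $\Delta\lambda(Ia)>-\lambda(Ia)$, taking the infimum over feasible points and applying Theorem 2 gives (a).

(b) Openness follows from the continuity of (9). Consider stable solutions converging to a solution with $\nu_I>E(Ia;q)$. By (a) and the continuity of $E$, the numbers $d(Ia)$ are bounded away from zero. Since $\rho_J\ge1$, recursion (9) yields

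$$
d_J\ge d(\varpi_J),\qquad d(Jb)\ge h(Jb)\,d_J.
$$

The numbers $h(Jb)$ have positive limits, so $d(\varpi)$ is bounded away from zero for every $\varpi\succeq Ia$. By backward induction, (9) is defined at the limiting solution and has positive values there. ∎

**Theorem 3.** *In an $n$-player game, let $\delta>0$ and $\|\alpha\|_1\le\delta/4$. Suppose that*

$$
E\big(I;g(\cdot,\gamma^{-i})\big)-E\big(Ia;g(\cdot,\gamma^{-i})\big)\ge\delta
$$

*at every point of $\mathcal P$. Then every point of $\mathcal P$ with $t<1$ satisfies*

$$
\gamma(Ia)\le\frac{2t\,w(Ia)}{(1-t)\delta}.
$$

*Proof.* By (2), (8) and Theorem 2, we have $\nu_I-E(Ia;q)\ge(1-t)\delta/2$ on $\mathcal P$. At $t=1$ we also have $\nu_I>0=E(Ia;q)$. By Lemma 3(b), the points stable at $Ia$ form an open and closed subset of $\mathcal P$. This subset contains the starting point, so it is all of $\mathcal P$. Lemma 3(a) gives $\lambda(Ia)\ge(1-t)\delta/2$, and the bound follows from $\gamma(Ia)\lambda(Ia)=tw(Ia)$. ∎

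With one player, $g$ is constant along the path, and we obtain the main result.

**Theorem 4.** *Let $\Gamma$ have one player, and let $\|\alpha\|_1$ be sufficiently small. Every limit point of $\mathcal P$ assigns probability zero to every sequence $Ia$ with $E(Ia;g)<E(I;g)$.*

*For payoffs outside a closed set of measure zero, $E(Ia;g)$ has a unique maximizer $a$ at each $I$. In that case $\mathcal P$ converges to the pure realization plan that takes this action at every information set it reaches.*

*Proof.* Apply Theorem 3 with $\delta$ equal to the smallest positive gap $E(I;g)-E(Ia;g)$, if there is one. When the maximizers are unique, only one realization plan vanishes on all the excluded sequences. A limit point exists by Lemma 1 and compactness.

Adding a constant to all payoffs that follow $Ia$ translates $\mu_{Ia}$ by a fixed positive multiple of that constant. It leaves $\mu_{Ia'}$ unchanged for $a'\ne a$. By Fubini's theorem, ties occur on a null set of payoffs, and this set is closed because $E$ is continuous. ∎

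In Example 1, $E(\mathit{In};g)=8<9<10=V(\mathit{In})$. These inequalities are strict, so the failure persists on an open set of payoffs and under all sufficiently small perturbations $\alpha$.

**Example 2.** With uniform weights, no chance move is needed. Let the player stop with payoff $0.9$, stop with payoff $0$, or continue and choose among the payoffs $1,0,0$.

The measure with mass $p$ at $1$ and mass $1-p$ at $0$ has

$$
F(x)=x-\frac{px}{x-1+p}.\tag{10}
$$

Here $p=1/3$ and $\rho=3$. By Theorem 2, the free value of continuing is $\min_{x>1}\big(x-\tfrac23F(x)\big)=8/9$, attained at $x=4/3$. Since $8/9<0.9$, the path stops with payoff $0.9$.

### 4.2 Free Equilibria of $n$-Player Games

Call $Ia$ a *frontier sequence* of a profile $\gamma^*$ if $\gamma^*(\varpi_I)>0=\gamma^*(Ia)$.

**Definition 3.** A realization-plan profile $\gamma^*$ is a *free equilibrium* if, for every player $i$ and $q^*=g(\cdot,\gamma^{*-i})$,

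$$
v^*(Ia)=v^*_I\ \text{ whenever }\gamma^*(Ia)>0,\qquad E(Ia;q^*)\le v^*_I\ \text{ for every frontier sequence }Ia.
$$

Here $v^*$ is computed from $q^*$ and $\gamma^*$. The equilibrium is *strict* if all these inequalities are strict.

The continuation payoffs in this definition do not depend on behavior at information sets that the player's own plan excludes. With $V$ in place of $E$, the conditions characterize Nash equilibrium, by backward induction. Since $E\le V$, every Nash equilibrium is a free equilibrium.

**Theorem 5.** *A profile $\gamma^*$ is a free equilibrium if and only if it is a limit of solutions of System (3) with parameters $(t_l,\alpha_l)$ such that $t_l\to0$ and $t_l\alpha_l\to0$. In particular, for any fixed $\alpha$, every limit point of $\mathcal P$ is a free equilibrium.*

*Proof.* **(Sufficiency):** Pass to a subsequence along which the behavioral strategies converge. Then $q\to q^*$, and the continuation payoffs converge. If $\gamma^*(\varpi_I)>0$, then $\nu_I\to v^*_I$ by (4). If also $\gamma^*(Ia)>0$, then $\lambda(Ia)\to0$, and (4) gives $v^*(Ia)=v_I^*$. The frontier inequalities follow from (8) and the continuity of $E$.

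**(Necessity):** Fix $\eta>0$. For each frontier sequence $Ia$, Theorem 2 provides a tight point for $q^*$ with $z(Ia)=v_I^*+\eta$. Keep these multipliers and set $\gamma_t(\varpi)=tw(\varpi)/\lambda(\varpi)$ for $\varpi\succeq Ia$. The flow equations hold at all $J\succeq Ia$.

Now go down the information sets with $\gamma^*(\varpi_I)>0$. At each, divide the part of $\gamma_t(\varpi_I)$ not assigned to frontier sequences among the other actions, in proportion to $\gamma^*$. For small $t$ this defines a positive profile, and $\gamma_t\to\gamma^*$ as $t\to0$. At these information sets put $\nu_I=v_I^*$ and $\lambda=tw/\gamma_t$, so that $\lambda\to0$ on the support of $\gamma^*$.

With $\alpha=0$, the first equation of (3) then has residual $\eta+o(1)$ at frontier sequences and $o(1)$ elsewhere. Choose $\alpha$ so that $t(1-t)\alpha$ equals this residual. We obtain an exact solution, and it remains to let $\eta$ tend to zero along a diagonal sequence. ∎

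Thus a small value of $t$ together with a small residual cannot distinguish a free equilibrium from a Nash equilibrium. The next theorem shows that strict pure free equilibria are also endpoints of the exact path.

**Theorem 6.** *Use Hou's weights. Let $\gamma^*$ be a pure profile, and fix $\beta^0$ at the information sets with $\gamma^*(\varpi_I)=0$. Suppose that $\gamma^*$ is a strict free equilibrium. If the remaining components of $\beta^0$ are sufficiently close to $\gamma^*$ and $\|\alpha\|_1$ is sufficiently small, then $\mathcal P$ converges to $\gamma^*$.*

*Proof.* The free values of frontier sequences depend only on the fixed components of $\beta^0$. By strictness and continuity, there are $\eta,\delta>0$ with the following property. If $\|\alpha\|_1\le\eta$ and all frontier sequences have probability at most $\eta$, then $v_I-E(Ia;q)\ge(1-t)\delta$ for each of them.

Take $\gamma^0(Ia)<\eta/2$ and $\gamma^0(\varpi_I)\ge1/2$ for all frontier sequences. Let $\mathcal U$ be the set of points of $\mathcal P$ that are stable at every frontier sequence and give each of them probability at most $\eta$. This set contains the starting point. On $\mathcal U$, Lemma 3(a) and (4) give

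$$
\lambda(Ia)\ge\nu_I-E(Ia;q)\ge t/2+(1-t)\delta.\tag{11}
$$

Hence $\gamma(Ia)\le2\gamma^0(Ia)<\eta$, and $\mathcal U$ is open in $\mathcal P$. The second inequality in (11) passes to limits, so $\mathcal U$ is also closed by Lemma 3(b). Therefore $\mathcal U=\mathcal P$. By (11), all frontier probabilities tend to zero with $t$, which proves the theorem. ∎

## 5 Performance of the Path

Throughout this section we use Hou's weights.

### 5.1 Payoff at the Limit

Let $K$ be the largest number of terminal sequences consistent with a single pure strategy of player $i$.

**Theorem 7.** *If the payoffs of player $i$ are nonnegative, then at every free equilibrium she obtains at least $1/K$ of her best-response payoff.*

*This bound is sharp. For every $K\ge2$ and $\epsilon>0$, there is a one-player game tree with parameter $K$ such that, for every $\gamma^0$, some payoffs in $[0,1]$ have optimum $1$ and make $\mathcal P$ converge, for all sufficiently small $\alpha$, to a plan with payoff at most $1/K+\epsilon$.*

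*Proof.* Let $C(\varpi)$ be the largest sum of $q^*$ along a chain of successive sequences from $\varpi$ to a terminal sequence.

At any feasible point of Problem (7), we have $\nu_J\ge\lambda(\varpi_J)$. Indeed, if this holds at the information sets following each $Ja$, then $z(Ja)\ge\lambda(Ja)$, and so $\nu_J\ge\max_a\lambda(Ja)\ge H_J\ge\lambda(\varpi_J)$. It follows that $z(\varpi)\ge q^*(\varpi)+\nu_J$ for each $J\in M(\varpi)$. By induction and Theorem 2, $E(\varpi;q^*)\ge C(\varpi)$.

Definition 3 and backward induction now give $v^*(\varpi)\ge C(\varpi)$ whenever $\gamma^*(\varpi)>0$. The sequences of a pure strategy are covered by at most $K$ chains from $\emptyset$, so its payoff is at most $KC(\emptyset)\le Kv^*(\emptyset)$.

For sharpness, modify Example 1 to have $K$ signals and $\mathcal A$ actions after each signal. At each final information set $J$, give payoff $1$ to an action of least starting probability $p_J\le1/\mathcal A$, and payoff $0$ to the others. Put $P=\sum_Jp_J$.

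After multiplying payoffs by $K$, each $\mu_J$ has the form in (10). That formula gives $\Psi_{\mu_J}(\tau)-\tau\le p_J\tau/(\tau-1)$ for $\tau>1$. Lemma 2(b), with $\tau=1+\sqrt P$, yields

$$
E(\mathit{In};g)\le\frac{(1+\sqrt P)^2}{K}\le\Big(\frac1{\sqrt K}+\frac1{\sqrt{\mathcal A}}\Big)^2.
$$

For large $\mathcal A$, choose the payoff of *Out* strictly between this bound and $\min\{1,1/K+\epsilon\}$. Theorem 4 shows that the path converges to *Out*. ∎

### 5.2 Turning Points

Theorem 4 does not require $t$ to decrease along the path. The following construction, a nesting argument familiar from exponential examples for path-following methods (compare [5]), shows that this generality is needed.

**Theorem 8.** *For every $r\ge1$, there is a one-player game with $O(r)$ nodes and rational payoffs of $O(r)$ bits with the following property. For uniform $\beta^0$ and $\alpha=0$, every continuous curve in $\mathcal P$ from the starting point to sufficiently small $t$ reverses its direction in $t$ at least $3^r-1$ times.*

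*Proof.* Such curves exist because $\mathcal P$ is connected and semialgebraic. For $0\le j\le r$, put

$$
\epsilon_j=24^{\,j-r-1},\qquad L_j=4\cdot12^j,\qquad U_j=12^j/\epsilon_j>L_j.
$$

Chance selects one of $r$ copies of Example 1 uniformly, and the player observes which. In copy $j=1,\dots,r$, take $u=8-\epsilon_j$ and multiply all payoffs by $r\,12^{-j}$. Let $s=2(1-t)/t$. By (5), the state $y_j>2$ of copy $j$ satisfies

$$
s=12^jf_j(y_j),\qquad f_j(y)=\frac y{y^2-4}+\frac1{\epsilon_j+(y-4)^2/y}.
$$

We have $f_j>1/3$ on $(2,4]$ and $f_j<2/\epsilon_j$ on $[3,\infty)$. Also, $f_j(4)>1/\epsilon_j$ and $f_j(3)<4$. Since $L_{j-1}=12^j/3$ and $U_{j-1}=2\cdot12^j/\epsilon_j$, it follows that

$$
\begin{aligned}
s=L_{j-1}&\ \Rightarrow\ y_j>4, &\qquad y_j=4&\ \Rightarrow\ s>U_j,\\
s=U_{j-1}&\ \Rightarrow\ y_j<3, &\qquad y_j=3&\ \Rightarrow\ s<L_j.
\end{aligned}
$$

While $s$ passes from $L_{j-1}$ to $U_{j-1}$, the state $y_j$ must visit $4$ and later $3$. Hence $s$ crosses $[L_j,U_j]$ upward, downward and upward again. The reverse passage is symmetric. The curve crosses $[L_0,U_0]$ upward at least once, so it crosses $[L_r,U_r]$ at least $3^r$ times in alternating directions. ∎

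The endpoint of this path is nevertheless immediate from Theorem 4. In every copy, *In* has the larger free value.

## 6 Conclusion

This paper identifies the selection rule of the behavioral logarithmic-barrier path in the sequence form, for weights with $\rho_J\ge1$. In generic one-player games, the path performs backward induction with free convolution in place of ordinary convolution. Its endpoint is determined by convex programs of linear size and need not be optimal. With several players, all limit points are free equilibria. For Hou's weights, every strict pure free equilibrium is reached from suitable nearby starting points. We have not given a selection rule for general $n$-player games, nor determined how ties between free values are resolved. Another open question is how often the path misses Nash equilibrium on the random multiplayer games used in [1].

## Appendix A. Subordination and the Proof of Lemma 2

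**Derivation of Theorem 1.** For $\rho_j\ge1$, the free convolution power $\mu_j^{\boxplus\rho_j}$, with $R$-transform $\rho_jR_{\mu_j}$, exists and is compactly supported [15]. Let $\tilde\mu_j$ be its dilation by $1/\rho_j$. Then $R_{\tilde\mu_j}(\theta)=R_{\mu_j}(\theta/\rho_j)$, so $\mu=\tilde\mu_1\boxplus\cdots\boxplus\tilde\mu_k$.

After this dilation, the subordination identity for powers ([17]; see also [19, Section 2]) reads

$$
F_{\mu_j}\big(\xi+(\rho_j-1)F_{\tilde\mu_j}(\xi)\big)=\rho_jF_{\tilde\mu_j}(\xi).
$$

Subordination for $\boxplus$ [16, 18] gives analytic functions $\eta_j$ with $\operatorname{Im}\eta_j(\xi)\ge\operatorname{Im}\xi$, $F_{\tilde\mu_j}\circ\eta_j=F_\mu$ and $\sum_j\eta_j=\xi+(k-1)F_\mu$. The functions $\omega_j=\eta_j+(\rho_j-1)F_\mu$ have the stated properties.

**Proof of Lemma 2(a).** Write $e=e(\mu)$. We have

$$
0<\operatorname{Im}\omega_j(\xi)\le\operatorname{Im}\big(\xi+(m-1)F_\mu(\xi)\big),
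$$

and the right-hand side tends to zero as $\xi$ approaches a point of $(e,\infty)$. By the reflection principle, $\omega_j$ extends analytically across $(e,\infty)$ with real values. The inequality $\operatorname{Im}\omega_j(\xi)\ge\operatorname{Im}\xi$ gives $\omega_j'\ge1$ there. Hence $\omega_j$ maps $(e,\infty)$ onto an open interval that is unbounded above.

Near each point of this interval, $G_{\mu_j}=\rho_j^{-1}G_\mu\circ\omega_j^{-1}$ in the upper half-plane. Thus $G_{\mu_j}$ extends continuously to the interval with real values. By the Stieltjes inversion formula, $\mu_j$ gives the interval no mass. Therefore $x_j=\omega_j(x)>e(\mu_j)$ for all $x>e$, and the two identities follow from Theorem 1 by continuity.

**Proof of Lemma 2(b).** For $\tau>\tau_\mu$, apply (a) with $x=\Psi_\mu(\tau)$. This gives $\rho_j\tau>\tau_{\mu_j}$ and $\phi(\tau)=\Psi_\mu(\tau)$. If $\tau_\mu=0$, the proof is complete.

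Otherwise, continuity gives $\phi(\tau_\mu)=e$ and $\rho_j\tau_\mu\ge\tau_{\mu_j}$ for all $j$. Since $\phi$ is convex, it suffices to show that its left derivative at $\tau_\mu$ is at most zero. Each summand $\Psi_{\mu_j}(\rho_j\tau)-\rho_j\tau$ is nonincreasing, and there are two cases.

If $\rho_j\tau_\mu=\tau_{\mu_j}$ for some $j$, then that summand has left derivative $-\rho_j\le-1$, and the claim follows.

If $\rho_j\tau_\mu>\tau_{\mu_j}$ for all $j$, then $\phi$ is analytic at $\tau_\mu$. Suppose that $\phi'(\tau_\mu)>0$. Then $1/\phi^{-1}$ is analytic in a disc centered at $e$ and is real on its real diameter. It agrees with $G_\mu$ to the right of $e$, and hence on the upper half-disc. The Stieltjes inversion formula would give $e\notin\operatorname{supp}\mu$, a contradiction. This completes the proof. ∎
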